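# NONDIFFERENTIABLE SYMMETRIC DUALITY WITH FINITELY MANY TILTS

Claude

*Autonomous unpublished manuscript*

Weak duality for the Mond–Weir symmetric pair with support functions rests on a pseudoconvexity or pseudoconcavity condition for each linear perturbation, or tilt, drawn from two compact convex sets. We show that other compact sets of tilts suffice exactly when each meets every hyperplane that meets the set it replaces. With $N$ tilts in each variable, the smallest possible worst-case violation of weak duality is asymptotic to $\pi^2/(4N^2)$. Here both variables have dimension at least two, neither convex set is a point, the Hessian has norm at most one, and the primal and dual points are within distance one in each variable. Under the same normalisation we find the order of the violation when the tilts must lie in the given sets and these are segments, polytopes or ellipsoids.

## 1. INTRODUCTION

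Mond and Schechter [8] introduced a Mond–Weir symmetric dual pair containing the support functions of compact convex sets $C_1$ and $C_2$, extending the pair with square root terms in [2]. Their hypothesis (H1) asks for pseudoconvexity of $k(\cdot,v)+w^T(\cdot)$ and pseudoconcavity of $k(x,\cdot)-z^T(\cdot)$ at feasible points. Since $w\in C_1$ and $z\in C_2$ are variables of the problems, this is a continuum of conditions. We ask how many of them can be discarded. Throughout, each condition that is retained is imposed on the whole space.

Some conditions of this kind are known to imply others. Crouzeix [3] showed that a function is convex if all its linear perturbations are quasiconvex, and Khanh and Lassonde [7] showed that on $R^n$ the multiples of one nonzero linear form suffice. Perturbations ranging over a ball are studied in [1] and [9]. We know of no earlier determination of the sets of perturbations that give weak duality, or of the error left by a finite set.

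In Section 2 we characterise the compact sets that suffice. The sufficiency argument is the restriction to lines used in [7], and the work lies in the converse. In Section 3 we prove a lower bound for every choice of $N$ perturbations and show that its constant is asymptotically exact. In Section 4 we confine the perturbations to $C_1$ and $C_2$. The answer then depends on the support function: the order is $(\log N/N)^2$ for a polytope of dimension at least two, and $N^{-2/(r-1)}$ for $\sqrt{x^TBx}$ with $B$ of rank $r\ge2$. These estimates concern kernels with bounded Hessian and feasible points a bounded distance apart.

We begin with some standard facts. We use the Euclidean norm and its operator norm. A differentiable function $f$ on $R^n$ is *pseudoconvex* if $(x-u)^T\nabla f(u)\ge0$ implies $f(x)\ge f(u)$. The *tilt* of $f$ by $p$ is
$$f_p(x)=f(x)+p^Tx,$$
and $f$ is *$S$-pseudoconvex* if $f_p$ is pseudoconvex for all $p\in S$. For $f$ of class $C^2$ the following hold.

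**(A)** If $f$ is pseudoconvex and $e^T\nabla f(x)=0$, then $e^T\nabla^2f(x)e\ge0$. Indeed $x$ minimises $f$ on the line through $x$ with direction $e$.

**(B)** If $e^T\nabla^2f(x)e>0$ whenever $e\ne0$ and $e^T\nabla f(x)=0$, then $f$ is pseudoconvex. Indeed the derivative along any line crosses zero upwards wherever it vanishes.

**(C)** If $\phi$ is the restriction of a pseudoconvex function to a line and $\phi'(a)\ge0$, then $\phi'(b)\ge0$ for $b>a$. Otherwise $\phi$ would have a critical point in $(a,b)$ with value greater than $\phi(b)\ge\phi(a)$.

We shall also use the theorem of Jiang and Polyanskii [6, Theorem 1], conjectured by Fejes Tóth.

**(Z)** Let $n\ge2$, let $a_1,\dots,a_N$ be unit vectors in $R^n$ and let $0<b_j<1$. If $\sum_j\arcsin b_j<\pi/2$, there is a unit vector $d$ with $|d^Ta_j|>b_j$ for all $j$.

## 2. EXACT WEAK DUALITY

Let $C_1\subset R^n$ and $C_2\subset R^m$ be nonempty, compact and convex, let $s(x\mid C)=\max\{x^Tw: w\in C\}$, and let $k$ be differentiable on $R^n\times R^m$. The Mond–Weir pair of [8] is as follows.

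**Problem (P)**
$$\begin{aligned}\text{minimise }\ &F(x,y,z)=k(x,y)+s(x\mid C_1)-y^Tz\\ &\nabla_2k(x,y)-z\le0\\ &y^T[\nabla_2k(x,y)-z]\ge0\\ &x\ge0,\quad z\in C_2.\end{aligned}$$

**Problem (D)**
$$\begin{aligned}\text{maximise }\ &G(u,v,w)=k(u,v)-s(v\mid C_2)+u^Tw\\ &\nabla_1k(u,v)+w\ge0\\ &u^T[\nabla_1k(u,v)+w]\le0\\ &v\ge0,\quad w\in C_1.\end{aligned}$$

For nonempty sets $S_1\subset R^n$ and $S_2\subset R^m$ we consider the following condition.

**Hypothesis $H(S_1,S_2)$.** The function $k(\cdot,y)$ is $S_1$-pseudoconvex for every $y$, and $-k(x,\cdot)$ is $S_2$-pseudoconvex for every $x$.

Hypothesis $H(C_1,C_2)$ implies (H1) of [8], and hence $\inf(P)\ge\sup(D)$. To measure what happens for other sets, call a function *normalised* if it is of class $C^2$ and its Hessian has norm at most $1$ everywhere. Define the *defect*
$$\Delta(S_1,S_2)=\sup\,[G(u,v,w)-F(x,y,z)].$$
The supremum is over normalised kernels satisfying $H(S_1,S_2)$ and feasible points with $|x-u|\le1$ and $|y-v|\le1$. A Hessian bound $M$ and a distance bound $D$ reduce to this case: replace $k$ by $k(Dx,Dy)/(MD^2)$ and divide the four sets by $MD$. Both objectives are then divided by $MD^2$.

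We reduce the defect to quantities involving one vector variable. For $S,C\subset R^n$ let
$$\delta(S,C)=\sup\,[f_w(u)-f_w(x)],$$
where $f$ is normalised and $S$-pseudoconvex, $w\in C$, $|x-u|\le1$ and $(x-u)^T\nabla f_w(u)\ge0$. Let $\delta_0(S,C)$ be the same supremum with the additional requirement $\nabla f_w(u)=0$. Both are nonnegative, and both are unchanged if $S$ and $C$ are translated together.

**LEMMA 1.** *We have*
$$\delta_0(S_1,C_1)+\delta_0(S_2,C_2)\le\Delta(S_1,S_2)\le\delta(S_1,C_1)+\delta(S_2,C_2).$$

**PROOF:** For the upper bound we follow the proof of [8, Theorem 3]. Given feasible points, put $f=k(\cdot,v)$ and $g=-k(x,\cdot)$. The constraints give
$$(x-u)^T\nabla f_w(u)\ge0,\qquad (v-y)^T\nabla g_z(y)\ge0.\tag{1}$$
Since $x^Tw\le s(x\mid C_1)$ and $v^Tz\le s(v\mid C_2)$,
$$G-F\le[f_w(u)-f_w(x)]+[g_z(y)-g_z(v)].\tag{2}$$

For the lower bound, take $(f,w,u,x)$ admissible for $\delta_0(S_1,C_1)$ and $(g,z,y,v)$ admissible for $\delta_0(S_2,C_2)$. Thus $\nabla f_w(u)=0$ and $\nabla g_z(y)=0$. By translating the arguments of $f$ and $g$ we may suppose $x=0$ and $v=0$. The kernel $k(\xi,\zeta)=f(\xi)-g(\zeta)$ is normalised and satisfies $H(S_1,S_2)$. The points $(0,y,z)$ and $(u,0,w)$ are feasible, and they give equality in (2). □

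All our lower bounds come from the next construction.

**LEMMA 2.** *For $0<\eta<1$ there is $K=K(\eta,n)>0$ with the following property. Let $w\in R^n$, $|d|=1$ and $0<\tau\le1$, and suppose that*
$$|d^T(p-w)|\ge\tau|p-w|+K\tau^2\qquad\text{for all }p\in S.\tag{3}$$
*Then there is a normalised $S$-pseudoconvex function $f$ of class $C^\infty$ with $\nabla f_w(0)=0$ and $f_w(0)-f_w(d)\ge(1-\eta)\tau^2/2$. In particular $\delta_0(S,C)\ge(1-\eta)\tau^2/2$ if $w\in C$.*

**PROOF:** Rotate coordinates so that $d=(1,0,\dots,0)$. Choose $\epsilon>0$ with $(1-\epsilon)/(1+\epsilon)^2\ge1-\eta$. Take a smooth, compactly supported $\chi:R^n\to[0,1]$, equal to $1$ on the unit ball, such that
$$4|\xi|\,|\nabla\chi(\xi)|+|\xi|^2\|\nabla^2\chi(\xi)\|\le\epsilon.$$
The usual logarithmic cut-off $\chi(\xi)=\beta(\lambda\log|\xi|)$ will do, where $\beta$ decreases smoothly from $1$ to $0$ on $[0,1]$, is constant on either side, and $\lambda>0$ is small. Put
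$$\psi(\xi)=\tfrac12|\xi|^2-\chi(\xi)\xi_1^2.$$
Its Hessian is within $\epsilon$ in norm of $\operatorname{diag}(1-2\chi,1,\dots,1)$. Consequently
$$\|\nabla^2\psi\|\le1+\epsilon,\qquad\nabla^2\psi\succeq\operatorname{diag}(-1-\epsilon,1-\epsilon,\dots,1-\epsilon).\tag{4}$$
Outside the support of $\chi$ the Hessian is the identity. Let $K$ be twice the maximum of $|\nabla\psi|$ on that support.

Set $a=\tau\sqrt{(1-\epsilon)/(1+\epsilon)}$ and $A=\operatorname{diag}(a,1,\dots,1)$, and define $f$ by
$$f_w(x)=\frac{a^2}{1+\epsilon}\,\psi(Ax/a).$$
Its Hessian is $A(\nabla^2\psi)A/(1+\epsilon)$, so $f$ is normalised. Also $\nabla f_w(0)=0$, and
$$f_w(0)-f_w(d)=\frac{a^2}{2(1+\epsilon)}\ge(1-\eta)\frac{\tau^2}2.$$

It remains to verify the condition in (B) for $f_p$, $p\in S$. Suppose that $e=(e_1,e')\ne0$ and $e^T\nabla^2f(x)e\le0$. Then $Ax/a$ lies in the support of $\chi$, and (4) gives $|e'|\le\tau|e_1|$. Scale $e$ so that $e_1=1$. Then $|Ae|\le\sqrt2\,\tau$, whence
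$$|e^T\nabla f_w(x)|\le a|Ae|K/2<K\tau^2.$$
On the other hand (3) gives $|e^T(p-w)|\ge K\tau^2$. Therefore $e^T\nabla f_p(x)=e^T\nabla f_w(x)+e^T(p-w)\ne0$, as required. □

Call $S$ a *barrier* for $C$ if $S$ meets every hyperplane that meets $C$. In the plane these are the opaque sets of [5].

**THEOREM 1.** (Exact weak duality) *Let $S_1$ and $S_2$ be compact. Then $\inf(P)\ge\sup(D)$ for every differentiable kernel satisfying $H(S_1,S_2)$ if and only if $S_i$ is a barrier for $C_i$ for $i=1,2$. If this condition fails, there is a normalised counterexample of class $C^\infty$.*

**PROOF:** Suppose that $S$ is a barrier for $C$ and $f$ is $S$-pseudoconvex. Given $w\in C$ and $x\ne u$, choose $p\in S$ with $(x-u)^T(p-w)=0$. On the line through $x$ and $u$ the functions $f_p$ and $f_w$ differ by a constant. Hence $f$ is $C$-pseudoconvex. Sufficiency now follows from (1) and (2).

Conversely, suppose that a hyperplane through $w\in C_1$ with unit normal $d$ misses $S_1$. By compactness, (3) holds on $S_1$ for small $\tau$. Take $f$ from Lemma 2, choose $z\in C_2$ and put $g(y)=|y|^2/2-z^Ty$. The construction in Lemma 1, with $y=v=0$, gives feasible points with $G>F$. The case of $S_2$ is symmetric. □

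The first half of the proof gives the first assertion below. The second holds because a finite set cannot meet infinitely many parallel hyperplanes.

**COROLLARY 1.** *If $S_1$ and $S_2$ are compact and $H(S_1,S_2)$ guarantees weak duality, then it implies $H(C_1,C_2)$. Moreover $S_i$ is infinite unless $C_i$ is a point.*

EXAMPLE. A connected set whose convex hull contains $C$ is a barrier for $C$, since its image under a linear form is an interval. If $s(x\mid C_1)=\sum|x_i|$, it is therefore enough to check the tilts along one path through the vertices of the cube $[-1,1]^n$. The vertices alone are not enough.

## 3. FINITELY MANY TILTS

Let $\Delta_N$ be the infimum of $\Delta(S_1,S_2)$ over sets $S_1\subset R^n$ and $S_2\subset R^m$ with at most $N$ points each.

**THEOREM 2.** (Lower bound) *Suppose that $n,m\ge2$ and that neither $C_1$ nor $C_2$ is a point. Then $\liminf_{N\to\infty}N^2\Delta_N\ge\pi^2/4$.*

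**PROOF:** Fix $\eta\in(0,1)$. Let $C$ be either of the two sets, and let $S=\{p_1,\dots,p_N\}$, with repetitions allowed. We first find a point $w\in C$ that is not too close to $S$.

The set $C$ contains a segment $\{w_0+ta:0\le t\le\ell\}$ with $|a|=1$ and $\ell>0$. Put $t_j=a^T(p_j-w_0)$ and
$$E=\{t\in[0,\ell]:|t-t_j|\ge\ell/(4N)\text{ for all }j\}.$$
This set has measure at least $\ell/2$, and $\int_E|t-t_j|^{-1}dt\le1+2\log4N$ for each $j$. Since $|w_0+ta-p_j|\ge|t-t_j|$, averaging over $E$ gives $w\in C$ with
$$\min_j|p_j-w|\ge\frac{\ell}{4N},\qquad\sum_j\frac1{|p_j-w|}\le\frac{2N(1+2\log4N)}{\ell}.\tag{5}$$

Now put
$$\tau=\frac{(1-\eta)\pi}{2N},\qquad b_j=\tau+\frac{K\tau^2}{|p_j-w|}.$$
By (5), uniformly in $S$,
$$\max_jb_j=O(1/N),\qquad\sum_jb_j=(1-\eta)\frac\pi2+O\Big(\frac{\log N}N\Big).$$
Thus $\sum\arcsin b_j<\pi/2$ once $N$ exceeds a number independent of $S$. Applying (Z) to the vectors $(p_j-w)/|p_j-w|$ gives a unit vector $d$ satisfying (3). By Lemma 2,
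$$\delta_0(S,C)\ge(1-\eta)^3\frac{\pi^2}{8N^2}.$$
Add the bounds for $C_1$ and $C_2$ using Lemma 1, and let $\eta\to0$. □

For upper bounds we need a converse to Lemma 2. The first step shows that negative curvature of $f$ forces $S$ into a circular double cone.

**LEMMA 3.** *Let $f$ be normalised and $S$-pseudoconvex. At a given point write $Q=\nabla^2f$ and $q=-\nabla f$, and suppose that $|d|=1$ and $d^TQd=-\kappa<0$. Let $U$ be the open ball with centre $e_0=d-Qd$ and radius $\omega=(\kappa+|Qd|^2)^{1/2}$. Then $d\in U$, and for each $p\in S$ the function $e\mapsto e^T(p-q)$ is nonzero and of constant sign on $U$. Moreover $\nu=e_0/|e_0|$ satisfies*
$$|\nu^T(p-q)|\ge\sqrt{\frac\kappa{1+\kappa}}\;|p-q|\qquad\text{for all }p\in S.\tag{6}$$

**PROOF:** Clearly $d\in U$. For $e\in U$ we have
$$e^TQe\le-\kappa+2(e-d)^TQd+|e-d|^2=|e-e_0|^2-\omega^2<0.$$
Since $\nabla f_p=p-q$, fact (A) shows that $e^T(p-q)\ne0$. This proves the assertion about signs, and it gives $|e_0^T(p-q)|\ge\omega|p-q|$. Finally $|Qd|\ge\kappa$, so
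$$\frac{\omega^2}{|e_0|^2}=\frac{\kappa+|Qd|^2}{1+2\kappa+|Qd|^2}\ge\frac{\kappa+\kappa^2}{(1+\kappa)^2}=\frac{\kappa}{1+\kappa}.\qquad\square$$

We apply this along the segment from $u$ to $x$. Given $(f,w,u,x)$ admissible for $\delta(S,C)$, with $x\ne u$, put
$$d=\frac{x-u}{|x-u|},\qquad q(t)=-\nabla f(u+td),\qquad\sigma(t)=d^T(q(t)-w).$$
Then
$$\sigma(0)\le0,\qquad\sigma'(t)=-d^T\nabla^2f(u+td)d,\qquad f_w(u)-f_w(x)=\int_0^{|x-u|}\sigma(t)\,dt.\tag{7}$$

**LEMMA 4.** *Suppose that $0<\gamma<\delta(S,C)$, and put $\mu=\sqrt{2\gamma/(1+2\gamma)}$. There are a partition $S=S^+\cup S^-$, a point $q$ and a unit vector $\nu$ such that:*

(i) *every subset of $S$ whose convex hull contains $C$ meets both $S^+$ and $S^-$;*

(ii) *$|p^+-p^-|\ge\gamma$ whenever $p^+\in S^+$ and $p^-\in S^-$;*

(iii) *$\pm\nu^T(p-q)\ge\mu|p-q|$ for $p\in S^\pm$.*

**PROOF:** Choose admissible data for which the integral in (7) exceeds $\gamma$. Since $|x-u|\le1$, there is $t_1>0$ with $\sigma(t_1)>\gamma$. There is also $t_2>0$ with $\sigma(t_2)>0$ and $\sigma'(t_2)>2\gamma$, for otherwise $\sigma(t)\le2\gamma t$ and the integral is at most $\gamma$.

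Let $S^+=\{p\in S:d^Tp\ge d^Tw\}$ and $S^-=S\setminus S^+$. For $p\in S^+$ the derivative $d^T(p-q(t))$ of $f_p(u+td)$ is nonnegative at $t=0$. By (C) it is nonnegative for all $t\ge0$. Taking $t=t_1$ gives $d^Tp>d^Tw+\gamma$ on $S^+$, whereas $d^Tp<d^Tw$ on $S^-$. This proves (ii), and also (i) because $w\in C$.

Now take $q=q(t_2)$. Then $d^T(p-q)$ is nonnegative on $S^+$ and negative on $S^-$. Lemma 3, with $\kappa=\sigma'(t_2)>2\gamma$, gives (iii). □

**THEOREM 3.** (Upper bound) *Let $n,m\ge2$ and $N'=N-\max(n,m)-1\ge2$. Then $\Delta_N\le\tan^2(\pi/(2N'))$.*

**PROOF:** Put $\theta=\pi/(2N')$ and fix $\gamma>\frac12\tan^2\theta$, so that $\mu>\sin\theta$ in Lemma 4. By Lemma 1 it suffices to find, for either set $C$, a set $S$ of at most $N$ points with $\delta(S,C)\le\gamma$.

Let $T$ be the vertex set of a simplex containing $C$, and let $R_0=\max_{p\in T}|p|$. Let $S$ consist of $T$ and the points $Ra_j$, where $R>0$ and
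$$a_j=(\cos2j\theta,\ \sin2j\theta,\ 0,\dots,0),\qquad j=1,\dots,N'.$$
Suppose that $\delta(S,C)>\gamma$, and apply Lemma 4. By (i) there are $p^\pm\in T\cap S^\pm$, and by (iii)
$$2R_0\ge\nu^T(p^+-p^-)\ge\mu|p^+-q|.$$
Hence $|q|\le R_0(1+2/\mu)$, a bound independent of $R$.

The lines spanned by the $a_j$ are spaced at angle $2\theta$ in a plane, so $|\nu^Ta_j|\le\sin\theta$ for some $j$. For this $j$, (iii) gives
$$\mu(R-|q|)\le R\sin\theta+|q|.$$
Since $\mu>\sin\theta$, this is impossible if $R$ is chosen large enough. □

Together the two theorems determine the constant.

**COROLLARY 2.** *If $n,m\ge2$ and neither $C_1$ nor $C_2$ is a point, then*
$$\lim_{N\to\infty}N^2\Delta_N=\frac{\pi^2}{4}.$$

The limit depends neither on the dimensions nor on the two support functions. The kernels giving the lower bound are of class $C^\infty$ and have the form $f(x)-g(y)$, so restricting to such kernels does not improve it.

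## 4. SPECIAL CASES

The tilts used in Theorem 3 need not lie in $C_1$ and $C_2$, so the resulting hypothesis need not follow from $H(C_1,C_2)$. If we may only discard conditions from $H(C_1,C_2)$, the relevant quantity is
$$\Delta_N^{\rm in}=\inf\{\Delta(S_1,S_2):S_i\subset C_i,\ S_i\text{ has at most }N\text{ points}\}.$$
We find its order for piecewise linear support functions and for square roots. Recall that for positive semidefinite $B$ of rank $r$, the function $\sqrt{x^TBx}$ is the support function of the $r$-dimensional solid ellipsoid $\{Bw:w^TBw\le1\}$. Define
$$\rho_N(C)=\begin{cases}1/N&\text{if }C\text{ is a segment of positive length},\\ (\log N/N)^2&\text{if }C\text{ is a polytope of dimension at least }2,\\ N^{-2/(r-1)}&\text{if }C\text{ is an ellipsoid of dimension }r\ge2.\end{cases}$$
The last exponent is familiar from the approximation of convex bodies by polytopes [4]. The defect is not simply an approximation error, however: it remains positive when $C$ is a polytope and $S$ is a finite subset containing all its vertices.

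**THEOREM 4.** *Suppose that each of $C_1$ and $C_2$ is of one of these three kinds. There are positive constants $c$ and $c'$, depending on $C_1$ and $C_2$, such that for all large $N$*
$$c\,[\rho_N(C_1)+\rho_N(C_2)]\le\Delta_N^{\rm in}\le c'\,[\rho_N(C_1)+\rho_N(C_2)].$$

**PROOF:** By Lemma 1 we may treat one set $C$ at a time. We bound $\delta_0(S,C)$ below for every $S\subset C$ with at most $N$ points, and $\delta(S,C)$ above for one such set. Lemma 2 is used with $\eta=1/2$. Constants may depend on $C$.

*Segments.* Let $C$ have length $\ell$ and unit direction $d$. Some $w\in C$ has distance at least $\ell/(2N+2)$ from $S$. For large $N$, condition (3) holds with $\tau^2=\ell/(K(4N+4))$, which gives the lower bound.

For the upper bound take $N$ equally spaced points including the endpoints. In Lemma 4 two consecutive points belong to different classes, so (ii) gives $\delta(S,C)\le\ell/(N-1)$.

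*Polytopes, lower bound.* Translate a vertex to the origin. There are a unit vector $d$ and $c_0\in(0,1]$ with $d^Tp\ge c_0|p|$ on $C$. Put
$$b=\max_{p\in C}d^Tp,\qquad\lambda=N^{1/(2N+2)},\qquad\alpha=\frac{\lambda-1}{\lambda+1}\sim\frac{\log N}{4N}.$$
Divide $[bN^{-1/2},b]$ into $N+1$ intervals of the form $[t,\lambda t]$. The interior of one of them contains none of the numbers $d^Tp$, $p\in S$. Choose $w\in C$ such that $d^Tw$ is its midpoint.

For $p\in S$ put $\Gamma=|d^T(p-w)|$. Then
$$\Gamma\ge\alpha\,d^Tw\ge\alpha bN^{-1/2},\qquad c_0|p-w|\le d^Tp+d^Tw\le\Gamma+2d^Tw\le3\Gamma/\alpha.$$
Take $\tau=c_0\alpha/6$. The second estimate gives $\tau|p-w|\le\Gamma/2$, and the first gives $K\tau^2\le\Gamma/2$ for large $N$. Thus (3) holds and $\delta_0(S,C)\ge\tau^2/4$.

*Polytopes, upper bound.* Let $h>0$ be small, and let $J$ be the least integer with $(1+h)^{-J}\le h^2$. Let $S$ contain the vertices and, on each edge of length $\ell$, the points at distance $\frac12\ell(1+h)^{-j}$ from either end, $0\le j\le J$. Then $S$ has $O(h^{-1}\log(1/h))$ points.

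Call the segment between consecutive points on an edge a *gap*. A gap containing a vertex has length $O(h^2)$. Any other gap has length $h$ times its distance from the nearer end of its edge. Distinct edges $E,E'$ are disjoint or meet at a vertex at a positive angle. Hence there is a constant $c_1$ such that
$$\operatorname{dist}(p,\text{ends of }E)\le c_1|p-p'|\qquad(p\in E,\ p'\in E').\tag{8}$$

Let $0<\gamma<\delta(S,C)$ and apply Lemma 4. By (i) there are vertices in both classes. The graph of $C$ is connected, so some edge has its ends in different classes. That edge lies in a two-dimensional face, whose boundary must contain a second such edge. These two edges contain gaps $I$ and $I'$, each with its ends in different classes.

If either gap contains a vertex, (ii) gives $\gamma=O(h^2)$. Otherwise let $p$ be an end of $I$ and $p'$ an end of $I'$; these points are distinct. The hyperplane through $q$ with normal $\nu$ meets both gaps, so by (iii) and (8)
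$$\mu|p-p'|\le|\nu^T(p-q)|+|\nu^T(p'-q)|\le|I|+|I'|\le2c_1h|p-p'|.$$
Thus $\mu\le2c_1h$, and again $\gamma=O(h^2)$. Taking $h$ to be a sufficiently large constant multiple of $\log N/N$ leaves at most $N$ points and gives the bound.

*Ellipsoids, lower bound.* There is $c_2>0$ such that each point $w$ of the relative boundary has a unit normal $d$ with
$$|d^T(p-w)|\ge c_2|p-w|^2\qquad(p\in C).$$
For the unit ball this is the inequality $1-w^Tp\ge|p-w|^2/2$, and the general case follows by an affine map. By comparison of surface areas, some such $w$ has distance at least $h=c_3N^{-1/(r-1)}$ from $S$, where $c_3>0$ is a small constant. On $S$ the quantity $|d^T(p-w)|$ is then at least $c_2h|p-w|$ and at least $c_2h^2$. So (3) holds with $\tau$ a small constant multiple of $h$.

*Ellipsoids, upper bound.* No finite subset has convex hull $C$, so we work directly with (7).

We first reduce to a ball. Centre $C$ at the origin, and choose an invertible matrix $L$ with $\|L\|\le1$ such that $L^{-1}C$ is a ball in an $r$-dimensional subspace $V$. With $\lambda=\|L^{-1}\|^{-2}$, the substitution $\tilde f(L^Tx)=\lambda f(x)$ shows that
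$$\lambda\,\delta(S,C)\le\delta(\lambda L^{-1}S,\lambda L^{-1}C).$$
We may therefore assume that $C$ is the ball in $V$ with centre $0$ and some radius $R$. Write $e_V$ for the orthogonal projection of $e$ on $V$.

For small $h$, choose a set $S$ of $O(h^{1-r})$ points of the bounding sphere such that every point of the sphere is within angle $h$ of $S$. Then
$$\max_{p\in S}e^Tp\ge R|e_V|\cos h\qquad\text{for all }e.\tag{9}$$
We claim that there is a constant $c_4$ such that, in the notation of (7),
$$\sigma'(t)\le c_4\,(h^2+\sigma(t))\qquad\text{whenever }\sigma(t)>0.\tag{10}$$
Integrating from the last preceding zero of $\sigma$ then gives $\sigma\le h^2\exp(c_4)$ on $[0,1]$. Hence $\delta(S,C)=O(h^2)$, and the bound follows with $h$ a constant multiple of $N^{-1/(r-1)}$.

To prove (10), we may suppose $\kappa=\sigma'(t)>0$. Apply Lemma 3 at $u+td$, noting that $\kappa\le1$ and $\omega\le\sqrt2$. There are two cases.

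Suppose first that $d^T(p-q)$ takes both signs on $S$. Then so does $\nu^T(p-q)$. Thus $\nu_V\ne0$ and, after changing the sign of $\nu$ if necessary,
$$\nu^Tq=R|\nu_V|\cos\alpha_0,\qquad0\le\alpha_0\le\pi/2.$$
Put $\alpha=\max(\alpha_0,2h)$. On a great circle through the direction of $\nu_V$, take the two points at angle $\alpha$ on either side of that direction. Choose $p,p'\in S$ within angle $h$ of them. The angle between $p$ and $p'$ is at least $2\alpha-2h\ge\alpha$, so $|p-p'|\ge2R\alpha/\pi$.

The angle $\beta$ between $p$ and $\nu_V$ satisfies $|\beta-\alpha_0|\le3h$ and $\beta\le3\alpha/2$. Therefore
$$|\nu^T(p-q)|\le R|\cos\beta-\cos\alpha_0|\le\tfrac92Rh\alpha,$$
and the same holds for $p'$. Adding the inequalities (6) for $p$ and $p'$ gives $\sqrt{\kappa/2}\,|p-p'|\le9Rh\alpha$. Hence $\kappa=O(h^2)$, which proves (10) in this case.

Suppose next that $d^T(p-q)$ has only one sign on $S$. Put $\hat q=q$ if that sign is negative and $\hat q=-q$ otherwise. By Lemma 3 and (9),
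$$e^T\hat q\ge R|e_V|\cos h\qquad\text{for all }e\text{ in the closure of }U.\tag{11}$$
Since $r\ge2$, there is a unit vector $\xi\in V$ orthogonal to $d_V$. The line through $d$ with direction $\xi$ meets the boundary of $U$ at $d+a\xi$ and $d-b\xi$, where $0<a,b<3$ and
$$ab=\omega^2-|d-e_0|^2=\kappa.$$
For $|\zeta|\le3$ we have $|d_V+\zeta\xi|\ge|d_V|+\zeta^2/5$. Averaging (11) at the two boundary points, with weights $b/(a+b)$ and $a/(a+b)$ respectively, gives
$$d^T\hat q\ge R\,(|d_V|+\kappa/5)\cos h.$$
On the other hand $d^T\hat q\le|d^Tw|+\sigma(t)\le R|d_V|+\sigma(t)$. Thus
$$\tfrac15R\kappa\cos h\le R(1-\cos h)+\sigma(t),$$
and (10) follows. □

The lower bound for a segment used only that $S$ lies on the line containing it. It therefore applies to all sets of tilts when $n=1$, so the restriction $n,m\ge2$ in Corollary 2 cannot be dropped. We have not determined the order of $\Delta_N^{\rm in}$ for arbitrary convex sets.

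EXAMPLE. Fix $n=m\ge2$, and ask how many tilts in each variable are needed to make the defect at most $\epsilon$, as $\epsilon\to0$. For tilts taken from $C_1$ and $C_2$, the number is of order $\epsilon^{-1/2}\log(1/\epsilon)$ if both support functions are $\sum|x_i|$. It is of order $\epsilon^{-(n-1)/2}$ if both are $\sqrt{x^Tx}$. If the tilts may be placed anywhere, it is asymptotic to $\frac\pi2\epsilon^{-1/2}$ in both cases.

## REFERENCES

[1] E.N. Barron, R. Goebel and R.R. Jensen, 'Functions which are quasiconvex under linear perturbations', *SIAM J. Optim.* 22 (2012), 1089–1108.

[2] S. Chandra, B.D. Craven and B. Mond, 'Generalized concavity and duality with a square root term', *Optimization* 16 (1985), 653–662.

[3] J.-P. Crouzeix, *Contributions à l'étude des fonctions quasi-convexes* (Thèse d'État, Université de Clermont-Ferrand II, 1977).

[4] R.M. Dudley, 'Metric entropy of some classes of sets with differentiable boundaries', *J. Approx. Theory* 10 (1974), 227–236.

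[5] A. Dumitrescu, M. Jiang and J. Pach, 'Opaque sets', *Algorithmica* 69 (2014), 315–334.

[6] Z. Jiang and A. Polyanskii, 'Proof of László Fejes Tóth's zone conjecture', *Geom. Funct. Anal.* 27 (2017), 1367–1377.

[7] P.D. Khanh and M. Lassonde, 'Linear perturbations of quasiconvex functions and convexity', arXiv:1502.03897 (2015).

[8] B. Mond and M. Schechter, 'Nondifferentiable symmetric duality', *Bull. Austral. Math. Soc.* 53 (1996), 177–188.

[9] H.X. Phu and P.T. An, 'Stable generalization of convex functions', *Optimization* 38 (1996), 309–318.
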